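\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Exp}{\mathbb{E}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\dmax}{d_{\textup{max}}}
\newcommand{\xave}{x_{\textup{ave}}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Var}{\operatorname{Var}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\title{The decay exponent of the broadcast gossip error\\ as a function of the mixing parameter}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The mean square error of broadcast gossip averaging is usually bounded by a function of the mixing parameter $q$ times a function of the network. We show that the true error is far from having this form. Consider i.i.d.\ initial values and a sequence of balanced directed graphs, of size $N\to\infty$, on which the error is $N^{-\alpha(q)+o(1)}$. We prove that a continuous function $\alpha$ on $(0,1]$ arises in this way if and only if $\alpha(1)=0$, $0\le\alpha\le1/2$, and $\alpha$ is concave in $\log q$. The order of decay can depend on $q$ on symmetric graphs as well: on an explicit family of fat trees, the error is $\Theta(\log N/N)$ for $q<1/3$ and $\Omega(N^{-1/2-\eps})$ for $q$ close enough to $1$. Hence every bound in product form, whichever properties of the network it uses, loses a factor $N^{1/2-o(1)}$ on these graphs when $q<1/3$.
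\end{abstract}

\section{Introduction}
Gossip algorithms let the nodes of a network estimate the average of their values with very little coordination. In the Broadcast Gossip Algorithm (BGA), a random node transmits its value, and each receiver moves its own value a fraction $q$ of the way towards it. The nodes reach an agreement, but on a random number. The mean square distance between this number and the initial average is called the bias.

Fagnani and Frasca~\cite{FFa} bounded the bias on a symmetric graph by a multiple of $\frac{q}{1-q}\frac{\dmax^2}{N\lambda_1}$, where $N$ is the size, $\dmax$ the largest degree and $\lambda_1$ the spectral gap. Their simulations on de Bruijn graphs showed the same law of decay in $N$ for each $q<1$ they tested. Both findings suggest that the network determines the order of the bias, while $q$ only sets a constant. One would then improve the bound by looking for the right function of the network. In this paper we show that there is no such function, and we describe how the order of the bias can vary with $q$.

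\subsection{Contribution}
We take i.i.d.\ initial values, as in the simulations of~\cite{FFa}. We work on balanced graphs, on which the average of the states is a martingale. A sequence of graphs has \emph{exponent} $\alpha$ if its bias is $N^{-\alpha(q)+o(1)}$ for every $q\in(0,1]$.

Our main result is a construction (Theorem~\ref{th:realize}): every function $\alpha:(0,1]\to[0,1/2]$ which vanishes at $1$ and is concave in $\log q$ is the exponent of a sequence of balanced directed graphs. Conversely, every exponent is concave in $\log q$, and an exponent which exceeds $1/2$ must jump at $q=1$ (Theorem~\ref{th:necessary}). Together, these results characterize the exponents which are continuous on $(0,1]$, and also those which are bounded by $1/2$. For instance, an exponent can be strictly decreasing, with a corner at every rational $q\in(0,1)$.

For symmetric graphs we give an example rather than a characterization. On a family of fat trees, the bias is $\Theta(\log N/N)$ for $q<1/3$, and is larger by a power of $N$ for $q>8/9$. This power tends to $1/2$ as $q\to1$ (Theorem~\ref{th:tree}). It follows that no bound of the form $c(q)\Phi(\G)$ is accurate within a factor $N^{1/2-\eps}$ on all symmetric graphs.

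\subsection{Related works}
The convergence of the BGA is studied in~\cite{FZ,AYSS}, and its bias on Abelian Cayley graphs in~\cite{FFb}. The best general bound we know is due to Frasca and Hendrickx~\cite{FH}, who replaced the estimate of~\cite{FFa} by $\frac{q}{1-q}\frac{\dmax}{N}$ on all balanced graphs. This is again a product. We use their theorem, and our upper bound on fat trees follows their idea of charging the error to the decrease of a quadratic form, with a different form.

The variance of the agreement value was expressed in~\cite{TJ} through an invariant vector of the second moment of the updates. Reading such second moments as a pair of coupled random walks is a known technique. It is used in~\cite{EPP} for the asynchronous DeGroot dynamics, and in~\cite{BCG} to find the order of the variance for pull-based averaging on regular graphs. The pair closest to ours appears in~\cite{AABP}, in a study of noise sensitivity of the voter model. There the clocks sit on the edges of an undirected graph, and the two walks coincide with stationary probability $1/(1+(N-1)\eps)$ at noise level $\eps$, so that neither the graph nor a fixed $\eps>0$ affects the order of decay. In the BGA the clocks sit on the nodes. We know of no earlier example in which its order of decay changes with $q\in(0,1)$.

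Our convexity argument is the counterpart of the spectral expansion of noise stability~\cite{BKS}. The main construction borrows from the tribes function~\cite{BL} the idea of repeatedly trying a conjunction of rare events. It also uses the classical approximation of a fixed delay by a sum of exponential times. The name fat tree comes from~\cite{Lei}.

\section{Problem statement}
Throughout, $\G=(\V,\E)$ is a strongly connected directed graph with $N\ge2$ nodes, without loops or multiple edges. We write $u\to v$ when $(u,v)\in\E$, which means that $u$ receives the broadcasts of $v$. We always assume that $\G$ is \emph{balanced}: each node $v$ has the same number $d_v$ of incoming and outgoing edges. This covers \emph{symmetric} graphs, in which $u\to v$ implies $v\to u$. Let
\[
L_v=\sum_{u:\,u\to v}e_u(e_u-e_v)^T,\qquad L=\sum_{v\in\V}L_v,
\]
where the $e_u$ are the coordinate vectors. Then $L\one=0$ and $\one^TL=0$. At each step, the BGA with mixing parameter $q$ draws a node $v$ uniformly and independently of the past, and sets
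\[
x(t+1)=(I-qL_v)x(t).
\]
The initial values are i.i.d., independent of the draws, and normalized to have mean $0$ and variance $1$. With $\xave(t)=N^{-1}\one^Tx(t)$, the bias is
\[
B(q)=\lim_{t\to\infty}\Exp\big[(\xave(t)-\xave(0))^2\big].
\]

For $q\in(0,1)$, the product of the update matrices converges almost surely to $\one\pi^T$, where $\pi$ is a random probability vector~\cite[Corollary~3.2]{FZ}. Since $\one^TL=0$, we have $\Exp[\pi]=\one/N$, and thus
\begin{equation}\label{eq:B}
B(q)=\sum_{v}\Var(\pi_v)=\Exp\|\pi\|^2-\frac1N.
\end{equation}
For $q=1$, all nodes eventually hold a copy of one initial value, so $B(1)=1-1/N$. The bound of~\cite[Theorem~1 and Example~2]{FH}, averaged over $x(0)$, gives
\begin{equation}\label{eq:FH}
B(q)\le\frac{q}{1-q}\,\frac{\dmax}{N}\qquad\text{for all }q\in(0,1).
\end{equation}

\begin{definition}
A function $\alpha:(0,1]\to\mathbb R$ is an \emph{exponent} if there is a sequence of balanced graphs with $N\to\infty$, not depending on $q$, along which $-\log B(q)/\log N\to\alpha(q)$ for every $q\in(0,1]$.
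\end{definition}

We say that $\alpha$ is \emph{concave in $\log q$} if $\tau\mapsto\alpha(e^{-\tau})$ is concave on $[0,\infty)$. Our goal is to find out which functions are exponents.

\section{Analysis}
In this section $q\in(0,1)$, and we derive the restrictions which every exponent obeys.

\subsection{A first lower bound}
\begin{lemma}\label{lem:edges}
On every balanced graph, $B(q)\ge q^2|\E|/N^2\ge q^2/N$.
\end{lemma}
\begin{proof}
Fix $v$, and wait for the first broadcaster $w$ such that $w=v$ or $v\to w$. All earlier update matrices fix $e_v$. With probability $p=d_v/(d_v+1)$ we have $w\ne v$, and then $(I-qL_w)e_v=(1-q)e_v$. On this event $\pi_v$ has conditional mean $(1-q)/N$, whereas its overall mean is $1/N$. Hence $\Var(\pi_v)\ge\frac{p}{1-p}\frac{q^2}{N^2}=d_vq^2/N^2$. We conclude by summing over $v$.
\end{proof}

Together with~\eqref{eq:FH}, the lemma tells us that $q$ can affect the order of the bias only if $\dmax$ is much larger than the mean degree.

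\subsection{The bias as a meeting probability}
Place two walkers on $\G$. Give each node three independent Poisson clocks: a \emph{shared} clock of rate $q$, obeyed by both walkers, and for each walker a \emph{private} clock of rate $1-q$. When a clock at $v$ rings, each walker which obeys it and sits at some $u\to v$ jumps to $v$.

With respect to the joint history, each walker is a Markov chain which crosses every outgoing edge at rate $1$. Its stationary law is uniform. If both walkers are at the same node, their next jump is simultaneous with probability
\[
\rho=\frac{q}{2-q}.
\]
Thanks to the private clocks, the pair is irreducible. We denote its stationary law by $\mu$, and let $\Delta=\{(v,v):v\in\V\}$.

\begin{proposition}\label{prop:pair}
We have $B(q)=\mu(\Delta)-1/N$. Moreover, for every node $v$,
\begin{equation}\label{eq:local}
\mu(v,v)\ge\rho\,\frac{d_v}{N^2}\qquad\text{and}\qquad
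\mu(v,v)\ge\frac{\rho}{d_v}\sum_{u:\,u\to v}\mu(u,u).
\end{equation}
\end{proposition}
\begin{proof}
View a function on $\V\times\V$ as a matrix $F$. A shared ring at $v$ maps $F$ to $(I-L_v)F(I-L_v)^T$, and a private ring applies only one of the two factors. So the generator of the pair is
\begin{equation}\label{eq:gen}
\A_qF=-LF-FL^T+q\sum_vL_vFL_v^T.
\end{equation}
By conditioning on the first broadcast, $M=\Exp[\pi\pi^T]$ satisfies
\[
M=\frac1N\sum_v(I-qL_v)^TM(I-qL_v).
\]
This says that $\tr(M^T\A_qF)=0$ for all $F$. Therefore $M=\mu$, and the first claim follows from~\eqref{eq:B}.

Let $U=\{u:u\to v\}$. The pair leaves $(v,v)$ at rate $(2-q)d_v$, and enters it at rate $q$ from each state of $U\times U$. Thus $d_v\mu(v,v)\ge\rho\,\mu(U\times U)$. Finally, $\mu(U\times U)=\Exp[(\sum_{u\in U}\pi_u)^2]$ is at least $(d_v/N)^2$, and at least $\sum_{u\in U}\mu(u,u)$.
\end{proof}

A first consequence is that one large degree is enough to force some bias.

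\begin{lemma}\label{lem:hub}
On every balanced graph, $B(q)^2\ge q^6\dmax^3/(8N^4)$.
\end{lemma}
\begin{proof}
Let $h$ have degree $\dmax$. By~\eqref{eq:local} and the Cauchy--Schwarz inequality,
\[
B(q)+\frac1N\ge\sum_{u:\,h\to u}\mu(u,u)\ge\rho^2\frac{\dmax}{N^2}\sum_{u:\,h\to u}\frac1{d_u}\ge\frac{\rho^2\dmax^3}{N^2|\E|}.
\]
By Lemma~\ref{lem:edges}, the left-hand side is at most $2B(q)/q^2$, and $|\E|\le N^2B(q)/q^2$. It remains to use $\rho\ge q/2$.
\end{proof}

\subsection{Constraints on the exponent}
\begin{proposition}\label{prop:convex}
On every balanced graph, $\log B(q)$ is a nondecreasing convex function of $\log q$ for $q\in(0,1)$, and
\begin{equation}\label{eq:interp}
B(q)\le B(q')\le B(q)^{\log q'/\log q}\qquad\text{for }0<q<q'<1.
\end{equation}
\end{proposition}
\begin{proof}
Two walkers with independent uniform starting points coincide at time $t$ with probability $N^{-2}\one^T(e^{t\A_q}I)\one$. Write this probability as $1/N+B_t(q)$, so that $B_t(q)\to B(q)$ as $t\to\infty$. By~\eqref{eq:gen}, $\A_q=\A_0+q\mathcal K$ with $\mathcal KF=\sum_vL_vFL_v^T$. Hence
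\[
e^{t\A_q}=\sum_{j\ge0}q^j\int_{0<t_1<\dots<t_j<t}
e^{(t-t_j)\A_0}\mathcal K\cdots\mathcal Ke^{t_1\A_0}\,dt_1\cdots dt_j.
\]
Both $\mathcal K$ and the map $e^{t\A_0}:F\mapsto e^{-tL}Fe^{-tL^T}$ preserve positive semidefinite matrices. The term $j=0$ contributes exactly $1/N$, because $\one^TL=0$. So $B_t(q)=\sum_{j\ge1}a_jq^j$ with $a_j\ge0$, and $\sum_ja_j=B_t(1)\le1$. By H\"older's inequality, such a series has all the claimed properties. They pass to the limit in $t$.
\end{proof}

In particular, if the bias tends to zero along a sequence of graphs for one $q\in(0,1)$, it does so for all of them. About the speed, we obtain the following.

\begin{theorem}\label{th:necessary}
Every exponent $\alpha$ satisfies $\alpha(1)=0$ and $0\le\alpha\le1$, is concave in $\log q$, and obeys
\begin{equation}\label{eq:23}
2\alpha(q)\le1+3\alpha(q')\qquad\text{for all }q,q'\in(0,1).
\end{equation}
If $\alpha$ is continuous at $1$, then $\alpha\le1/2$.
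\end{theorem}
\begin{proof}
The first two claims follow from $B(1)=1-1/N$ and $q^2/N\le B(q)\le1$. Proposition~\ref{prop:convex} gives concavity on $q<1$, which extends to the endpoint since $\alpha\ge0=\alpha(1)$. By~\eqref{eq:FH} and Lemma~\ref{lem:hub}, $B(q')^3\le CNB(q)^2$, with $C$ depending only on $q$ and $q'$. This proves~\eqref{eq:23}. The last claim follows by letting $q'\to1$.
\end{proof}

\section{Examples}
We begin with a simple symmetric family on which the order of the bias depends on $q$. We then build directed graphs with a prescribed exponent.

\subsection{Fat trees}
Take the complete $4$-ary tree of height $m\ge1$, with the leaves at height $0$. Replace each vertex of height $i$ by a block of $2^i$ nodes, and join two nodes in both directions whenever their blocks are adjacent in the tree. We call this symmetric graph $\T_m$.

It has $4^m2^{-i}$ nodes of height $i$, so $4^m\le N\le2\cdot4^m$. A node of height $i$ has $2^{i+1}$ neighbors above it if $i<m$, and $2^{i+1}$ neighbors below it if $i>0$. Hence $|\E|=4m4^m$ and $\dmax=2^{m+1}$, and~\eqref{eq:FH} gives $B(q)=O(N^{-1/2})$.

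\begin{theorem}\label{th:tree}
Consider the BGA on $\T_m$.
\begin{enumerate}
\item[(i)] If $0<q<1/3$, then $\displaystyle2q^2\frac mN\le B(q)\le\frac{12q}{1-3q}\frac mN$.
\item[(ii)] If $0<q<1$, then $\displaystyle B(q)\ge\frac{\rho\,(2\theta)^m-1}{N}$, where $\displaystyle\theta=\frac{1-\sqrt{1-q}}{1+\sqrt{1-q}}$.
\end{enumerate}
Thus $B(q)=\Theta(\log N/N)$ for $q<1/3$. For $q>8/9$ we have $\theta>1/2$ and $B(q)=\Omega(N^{-1/2-\log_4(1/\theta)})$, where $\theta\to1$ as $q\to1$.
\end{theorem}
\begin{proof}
(i) The lower bound is Lemma~\ref{lem:edges}. For the upper bound, let $E_l(x)$ be the sum of $(x_u-x_v)^2$ over the adjacent pairs with $u$ of height $l$ and $v$ of height $l+1$, and put $D(x)=\sum_{l<m}2^lE_l(x)$. Such a pair has $d_u+d_v\le12\cdot2^l$. By the Cauchy--Schwarz inequality, given $x(t)=x$, the mean square increment of $\xave$ is
\begin{equation}\label{eq:incr}
\frac{q^2}{N^3}\sum_v\Big(\sum_{u:\,u\to v}(x_v-x_u)\Big)^2\le\frac{12q^2}{N^3}D(x).
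\end{equation}

For $0\le j<m$, partition the nodes into classes as follows. Each node of height at least $j$ is a class. For each block of height $j$ and each $i<j$, the nodes of height $i$ below that block form a class. Let $\Pi_j$ be the orthogonal projection which averages over the classes, and set
\[
H=I+\sum_{j=0}^{m-1}2^j\Pi_j.
\]
The classes are the orbits of the group of automorphisms which preserve heights and fix the nodes of height at least $j$. So $\Pi_j$ commutes with $L$, and
\[
x^T\Pi_jLx=(\Pi_jx)^TL(\Pi_jx)\ge\sum_{l\ge j}E_l(x).
\]
Since $1+\sum_{j\le l}2^j=2^{l+1}$, we get $x^THLx\ge2D(x)$.

The vector $L_vx$ has entries $x_u-x_v$ on the neighbors $u$ of $v$. Split it into its part above $v$ and its part below $v$, noting that $H$ does not couple different heights. Let $y$ be one of the two parts, associated with edges between heights $l$ and $l+1$. For $j>l+1$, the vector $y$ is supported on a fraction $4^{l+1-j}$ of one class, so $\|\Pi_jy\|^2\le4^{l+1-j}\|y\|^2$. Therefore
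\[
y^THy\le\Big(2^{l+2}+\sum_{j>l+1}2^j4^{l+1-j}\Big)\|y\|^2\le6\cdot2^l\|y\|^2.
\]
Each adjacent pair is counted from both ends, whence $\sum_v(L_vx)^THL_vx\le12D(x)$. Given $x(t)=x$, the mean increment of $x^THx$ is thus
\[
\frac1N\Big(-2q\,x^THLx+q^2\sum_v(L_vx)^THL_vx\Big)\le-\frac{4q(1-3q)}{N}D(x).
\]
Summing over time yields $\sum_t\Exp[D(x(t))]\le N\tr H/(4q(1-3q))$. The martingale $\xave$ has orthogonal increments, so~\eqref{eq:incr} gives
\[
B(q)\le\frac{3q}{1-3q}\frac{\tr H}{N^2}.
\]
Counting classes, $\tr\Pi_j\le2\cdot4^m2^{-j}+j4^{m-j}\le3N2^{-j}$. Hence $\tr H\le4mN$, and (i) follows.

(ii) By symmetry, $\mu(v,v)$ takes the same value $\mu_i$ on all nodes of height $i$. By~\eqref{eq:local},
\[
\mu_0\ge\rho\mu_1,\qquad
\mu_i\ge\frac\rho2(\mu_{i-1}+\mu_{i+1})\quad(0<i<m),\qquad
\mu_m\ge\rho\frac{2^{m+1}}{N^2}.
\]
One checks that $\rho=2\theta/(1+\theta^2)\ge\theta$. So $\mu_0\ge\theta\mu_1$, and $\mu_{i-1}\ge\theta\mu_i$ implies $\mu_i\ge\frac{\rho}{2-\rho\theta}\mu_{i+1}=\theta\mu_{i+1}$. We conclude that $\mu(\Delta)\ge4^m\theta^m\mu_m\ge\rho(2\theta)^m/N$.
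\end{proof}

\begin{corollary}\label{cor:product}
Let $c$ and $\Phi$ be positive functions such that $B(q)\le c(q)\Phi(\G)$ for all $q\in(0,1)$ and all symmetric graphs $\G$. Then, for every fixed $q<1/3$, on the fat trees
\[
c(q)\Phi(\T_m)\ge N^{1/2-o(1)}B(q).
\]
\end{corollary}
\begin{proof}
Part (ii), applied with parameters arbitrarily close to $1$, forces $\Phi(\T_m)\ge N^{-1/2-o(1)}$. Now use part (i).
\end{proof}

For comparison, Lemmas~\ref{lem:edges} and~\ref{lem:hub} show that for fixed $q$ the two sides of~\eqref{eq:FH} always have ratio $O(\min\{\dmax,N/\sqrt{\dmax}\})=O(N^{2/3})$.

\subsection{A module which separates the walkers}
Two walkers make $k$ consecutive jumps together with probability $\rho^k$. To reach every function which is concave in $\log q$, we need instead a piece of graph which they cross together with probability about $q^k$. We obtain it by requiring $k$ rare rings, each within a time window of almost deterministic length.

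Let $n,k,b,s$ be positive integers with $b>n$. Put $\nu_i=n^{i-1}b^{k+1}$ and $S=\nu_{k+1}$. A \emph{module} contains a \emph{reservoir} $R$ and sets $Z_i$, $X_{i,j}$, $Y_{i,j}$, all disjoint, of sizes
\begin{gather*}
|R|=s,\qquad |Z_i|=b^{k-i}\quad(0\le i\le k),\\
|X_{i,j}|=\nu_i,\qquad |Y_{i,j}|=(b-j)b^{k-i}\quad(1\le i\le k,\ 1\le j\le n).
\end{gather*}
Set $Y_{i,0}=Z_{i-1}$, and write $U\Rightarrow U'$ if every node of $U$ points to every node of $U'$. We include the edges
\[
R\Rightarrow Z_0\Rightarrow R,\qquad
Y_{i,j-1}\Rightarrow X_{i,j}\Rightarrow Y_{i,j}\cup Z_i\quad(1\le i\le k,\ 1\le j\le n).
\]
Each node of $Y_{i,n}$ points to $\nu_i$ new \emph{return nodes} of its own. The module also has $S$ \emph{ports}. The total number of ports and return nodes is
\[
S+\sum_{i=1}^k\nu_i(b-n)b^{k-i}=\nu_1b^k,
\]
as the sum telescopes. Each of them points to one node of $Z_0$, in such a way that every node of $Z_0$ is used $\nu_1$ times.

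The module is attached to the rest of a graph by one edge into each port, and by $S$ edges out of the single node of $Z_k$, which we call the \emph{exit}. Every node of the module is then balanced. Indeed, the in-degree and the out-degree both equal $b^k$ on $R$, $s+\nu_1$ on $Z_0$, $\nu_{i+1}$ on $Z_i$ for $i\ge1$, $(b-j+1)b^{k-i}$ on $X_{i,j}$, $\nu_i$ on $Y_{i,j}$ for $j\ge1$, and $1$ on ports and return nodes.

\begin{lemma}\label{lem:module}
Let $0<\eps<1/2$. There are $n,k,b,s_0$ and constants $c,C>0$, with $e^{\eps^2k}\ge4$ and $S\ge\eps^{-2k}$, such that the following hold for all $s\ge s_0$ and $q\in[\eps,e^{-\eps}]$.
\begin{enumerate}
\item[(a)] Two walkers which start at the same port leave the module simultaneously with probability between $(qe^{-\eps^2})^k$ and $2q^k$.
\item[(b)] Before either leaves, these two walkers spend an expected time at least $cs$ in $\Delta$.
\item[(c)] From any node, a walker leaves the module in expected time at most $Cs$.
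\end{enumerate}
\end{lemma}
\begin{proof}
Fix $n$ with $1-2/\sqrt n\ge e^{-\eps^2/2}$, and $k$ with $e^{\eps^2k/2}\ge40/\eps^3$. We shall choose first $b$ and then $s_0$. All estimates are uniform in $q\in[\eps,e^{-\eps}]$.

An \emph{attempt} of a walker begins with a jump from $Z_0$ to $X_{1,1}$. It ends when the walker comes back to $Z_0$, or else \emph{succeeds} by leaving the module. A \emph{promotion} is a jump into some $Z_i$ with $i\ge1$. From $X_{i,1}$, the attempt reaches $Z_i$ with probability
\[
1-\prod_{j=1}^n\frac{b-j}{b-j+1}=\frac nb.
\]
So an attempt succeeds with probability $p=(n/b)^k$, and from any of its positions it yields a further promotion with probability at most $n/b$.

\emph{Step 1: two attempts which begin together.} Let $g$ be the probability that two such attempts succeed simultaneously. It does not depend on $s$. We claim that, for $b$ large,
\begin{equation}\label{eq:g}
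\rho\,q^k(1-2/\sqrt n)^k\le g/p\le\tfrac32q^k.
\end{equation}
Given the trajectory of the first walker, each of its jumps is due to a shared clock with probability $q$, independently. Hence it succeeds with $k$ shared promotions with probability $pq^k$. If both attempts succeed and some promotion of the first is private, then they contain promotions at $k+1$ or more distinct times. By the strong Markov property, this has probability at most $(2n/b)^{k+1}$. Thus $g/p\le q^k+2^{k+1}n/b$, which gives the upper bound.

For the lower bound, suppose that the two attempts are together in $X_{1,1}$ if $i=1$, or in $Z_{i-1}$ if $i>1$. Let $g_i$ be the probability that they are promoted to $Z_i$ simultaneously, and let $X_i=\bigcup_jX_{i,j}$. Measure time in units of $b^{-(k-i+1)}$. A simultaneous promotion occurs at rate $q/b$ while both attempts are in $X_i$. So $g_i$ equals $q/b$ times the expected time during which both are there.

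Let $b\to\infty$. For one walker, the holding rates in the sets $X_{i,j}$ tend to $1$. Those in the sets $Y_{i,j}$ that it visits are at least $b$, and the probability of promotion tends to $0$. Therefore the expected time which its attempt spends in $X_i$ during $[0,n]$ tends to $\Exp\min\{\Gamma,n\}$, where $\Gamma$ is a sum of $n$ independent exponential variables of mean $1$. By inclusion and exclusion within $[0,n]$, the expected time during which both are in $X_i$ is at least
\[
2\,\Exp\min\{\Gamma,n\}-n-o(1)=n-\Exp|\Gamma-n|-o(1)\ge n-\sqrt n-o(1).
\]
Hence $g_i\ge q\frac nb(1-2/\sqrt n)$ for $b$ large. Since $g\ge\rho\prod_ig_i$, claim~\eqref{eq:g} follows. We fix such a $b$, also large enough that $S\ge\eps^{-2k}$.

\emph{Step 2: rounds.} We now let $s\to\infty$. All nodes of $R$ have the same neighbors, so we may merge them into one position. The pair becomes a chain on a fixed finite set, in which only the jumps from $Z_0$ to $R$ have rates depending on $s$. These rates are proportional to $s$.

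A \emph{round} starts with both walkers in $R$. It ends at the first transition after which both are in $R$ again, or one is outside the module. From any state, this happens within a bounded number of transitions with probability bounded below. To see this, send a walker to $R$ whenever one is in $Z_0$, and otherwise advance a walker which is not in $R$ by a private ring. Consequently, the expected number of remaining transitions is $O(1)$ from any state. Rings in $X_{1,1}$ and in $R$ both move only walkers in $Z_0$, so each transition begins an attempt with conditional probability at most $\nu_1/s$. It follows that, from any state, a new attempt begins before the end of the round with probability $O(1/s)$. Attempts begin at two different times of a round with probability $O(s^{-2})$.

Let $\gamma$ be the probability that a round contains an attempt. Let $\gamma_2\le\gamma$ be the probability that its first attempt is begun by both walkers together. With probability $1-O(1/s)$, the first transition of a round is followed only by one or two jumps from $Z_0$ to $R$. Also, a round may open with a shared jump to $Z_0$ and a shared jump to $X_{1,1}$. These two remarks give
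\[
\gamma\le\frac{2\nu_1}{s}+O(s^{-2}),\qquad\gamma_2\ge\rho^2\frac{\nu_1}{s+\nu_1}.
\]
A round ends with a departure from the module with a probability $u$ such that $\gamma p\le u\le2\gamma p+O(s^{-2})$. It ends with a simultaneous departure with probability $u_2=\gamma_2g+O(s^{-2})$.

\emph{Step 3: conclusion.} From a common port, the pair reaches $R\times R$ before any attempt with probability $1-O(1/s)$. It then performs independent rounds until a departure. The probability in (a) is thus $u_2/u+O(1/s)$, which lies between $\frac{\rho^2}{4}\frac gp-o(1)$ and $\frac gp+o(1)$. By~\eqref{eq:g} and $\rho\ge\eps/2$, for $s$ large it lies between $\frac{\eps^3}{40}q^k(1-2/\sqrt n)^k$ and $2q^k$. Our choice of $n$ and $k$ gives (a).

The expected number of rounds is of order $1/u$, hence of order $s$. With probability $\rho^2s/(s+\nu_1)$, a round consists of two shared jumps and ends on a common node of $R$. The pair then stays there for a mean time at least $1/(2b^k)$. This gives (b).

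Finally, a single walker visits $Z_0$ at most $(s+\nu_1)/(\nu_1p)$ times on average before leaving. From any node, the mean time until its next visit or its departure is $O(1)$. This gives (c).
\end{proof}

\subsection{Graphs with a prescribed exponent}
We now arrange modules in levels, fed by a hub of very large degree which brings the walkers together. They are still together at level $j$ with probability about $q^{kj}$, and the reservoirs of that level decide how much this event weighs in $\mu(\Delta)$. The bias then behaves like a polynomial in $q$ whose coefficients we can choose.

\begin{theorem}\label{th:realize}
Let $\alpha:(0,1]\to[0,1/2]$ be concave in $\log q$, with $\alpha(1)=0$. Then $\alpha$ is the exponent of a sequence of balanced directed graphs.
\end{theorem}
\begin{proof}
Fix $0<\eps<1/2$. We shall construct arbitrarily large graphs such that
\begin{equation}\label{eq:goal}
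\Big|\frac{\log B(q)}{\log N}+\alpha(q)\Big|\le\eps\qquad\text{for all }q\in[\eps,e^{-\eps}].
\end{equation}
The theorem follows by letting $\eps\to0$, since $B(1)=1-1/N$. Take the parameters of Lemma~\ref{lem:module}. For a large integer $r$, put
\[
W=S^r,\qquad m=\Big\lceil\frac{\log W}{k\eps}\Big\rceil.
\]
Asymptotic notation refers to $r\to\infty$ with $\eps$ fixed, and is uniform in $q\in[\eps,e^{-\eps}]$ and in the level $j\in\{0,\dots,m\}$.

\emph{Step 1: the coefficients.} The function $A(\tau)=2\alpha(e^{-\tau})$ is concave, with values in $[0,1]$. Define
\[
\omega_j=\inf_{\tau>0}W^{-A(\tau)}e^{kj\tau}\in[1/W,1].
\]
We claim that
\begin{equation}\label{eq:legendre}
q^kW^{-2\alpha(q)}\le\max_{0\le j\le m}\omega_jq^{kj}\le W^{-2\alpha(q)}.
\end{equation}
The upper bound holds by definition. For the lower bound, write $q=e^{-\tau}$ and choose $\kappa$ such that $A(\tau')\le A(\tau)+\kappa(\tau'-\tau)$ for all $\tau'\ge0$. Since $0\le A\le1$, we have $0\le\kappa\le1/\tau\le1/\eps$. Thus $j=\lceil\kappa\log W/k\rceil$ lies in $\{0,\dots,m\}$. For this $j$ we have $\omega_j\ge W^{-A(\tau)+\kappa\tau}$ and $q^{kj}\ge q^kW^{-\kappa\tau}$, which proves the claim.

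\emph{Step 2: the graph.} Level $j$ consists of $W$ modules with reservoirs of size $s_j=s_0\lceil W\omega_j\rceil$. They are labelled by the words of length $r$ over $\{1,\dots,S\}$, and the ports of each module are numbered from $1$ to $S$. We add the following nodes and edges.
\begin{itemize}
\item For $j<m$, the exit of module $a_1\dots a_r$ of level $j$ points, for each letter $a$, to port $a_1$ of module $a_2\dots a_ra$ of level $j+1$, as in a de Bruijn graph.
\item A \emph{hub} $h$ points to all $SW$ ports of level $0$. Each exit of level $m$ points to $S$ \emph{terminal nodes} of its own, and these point to $h$.
\item The \emph{pool} is the set $\mathbb Z_\ell^2$, where $\ell\in[W,2W]$ is an odd prime. It has the edges $(x,y)\to(x+z,y+z^2)$ for $z\ne0$. Every pool node is joined to $h$ in both directions.
\end{itemize}
This graph is balanced and strongly connected, and $W^2\le d_h\le N=O(mW^2)$. In particular, $N=W^{2+o(1)}$. From now on the pair of walkers is stationary, and the \emph{frequency} of a kind of transition is its expected number per unit time. Each walker enters each level with frequency
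\[
\lambda=SW/N=W^{-1+o(1)}.
\]

\emph{Step 3: outside the modules.} The marginals of $\mu$ are uniform, so the hub and the terminal nodes contribute at most $(1+SW)/N=O(1/W)$ to $\mu(\Delta)$.

Two distinct pool nodes point to at most one common pool node, because $z-z'\ne0$ and $z^2-z'^2$ determine $z$ and $z'$. So walkers on distinct pool nodes come together in the pool at rate at most $3$. Jumps out of $h$ have frequency at most $2d_h/N\le2$. The pair therefore enters the part of $\Delta$ in the pool with frequency at most $5$, and it leaves this set at rate at least $2(1-q)(\ell-1)$. Hence the pool also contributes $O(1/W)$.

\emph{Step 4: meetings in the modules.} Let $\Delta_j$ be the part of $\Delta$ in level $j$. A \emph{meeting} at level $j$ is a maximal time interval during which the walkers are in the same module of that level. It begins in one of two ways. Either both walkers jump to a port simultaneously, or one enters alone while the other is inside. Denote the two frequencies by $\phi_j$ and $\psi_j$.

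Each port has one incoming edge, so a simultaneous entry into level $j+1$ is the same thing as a simultaneous departure ending a meeting at level $j$. Lemma~\ref{lem:module} and the strong Markov property give
\begin{gather}
(qe^{-\eps^2})^k\phi_j\le\phi_{j+1}\le2q^k\phi_j+\psi_j\qquad(j<m),\label{eq:phi}\\
cs_j\phi_j\le\mu(\Delta_j)\le Cs_j(\phi_j+\psi_j).\label{eq:time}
\end{gather}
By~\eqref{eq:local}, $\phi_0=qSW\mu(h,h)\ge q\rho\lambda d_h/N=W^{-1-o(1)}$. Moreover, $e^{\eps^2km}=O(W^\eps)$. The lower bounds in~\eqref{eq:phi} and~\eqref{eq:time} thus yield
\begin{equation}\label{eq:lower}
\mu(\Delta_j)\ge W^{-\eps-o(1)}\omega_jq^{kj}.
\end{equation}

\emph{Step 5: separated walkers seldom meet.} We claim that
\begin{equation}\label{eq:psi}
\psi_j\le T_j+\eta,\qquad\text{where}\quad T_j=\sum_{i<j}\phi_iS^{i-j},\quad\eta=\frac{(m+2)\lambda}{W}.
\end{equation}
Call \emph{passage} the trip of one walker through levels $0,\dots,m$. A passage draws $r$ uniform letters on entering level $0$, and one more on entering each later level. Its current module is labelled by the last $r$ letters drawn.

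Consider two passages, one of each walker, at the moment when the later of them enters level $l-1$. Conditionally on the past,
\begin{equation}\label{eq:letter}
\mathbb P[\text{they enter level $l$ at different times, with the same letter}]\le1/S.
\end{equation}
Indeed, wait until at least one of them has entered level $l$, which may already be the case. If exactly one has, the letter of the other is still uniform given the joint history.

Every entry counted by $\psi_j$ involves two passages which overlap in time, and such a pair accounts for at most one of these entries. Suppose first that the two passages entered some level before $j$ simultaneously, and let $i$ be the last such level. To be in the same module of level $j$, they must realize the event in~\eqref{eq:letter} for each $l$ with $\max\{i,j-r\}<l\le j$. By successive conditioning, and since $\phi_i\le\lambda$, the contribution of this $i$ to $\psi_j$ is at most
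\[
\phi_iS^{-\min\{j-i,r\}}\le\phi_iS^{i-j}+\lambda/W.
\]
Suppose next that they entered none of the levels $0,\dots,j$ simultaneously. Charge the pair to the start of the later passage, when the other one is in progress. Such starts have frequency at most $2\lambda$, and each determines the pair. The last $\max\{r-j,0\}$ letters of the newly drawn word must match those drawn at level $0$ by the other passage. In addition, the event in~\eqref{eq:letter} must occur at $\min\{j,r\}$ specified levels. The total probability is at most $S^{-r}=1/W$. Adding the contributions proves~\eqref{eq:psi}.

\emph{Step 6: conclusion.} Let $Q_j=\phi_j+\sqrt S\,T_j$, so that $Q_0\le\lambda$. Since $T_{j+1}=(T_j+\phi_j)/S$ and $S^{-1/2}\le q^k$, inequalities~\eqref{eq:phi} and~\eqref{eq:psi} imply
\[
Q_{j+1}\le\big(2q^k+2S^{-1/2}\big)Q_j+\eta\le4q^kQ_j+\eta.
\]
Here $4q^k\le(qe^{\eps^2})^k\le1$. Hence
\[
\phi_j+\psi_j\le Q_j+\eta\le\lambda(qe^{\eps^2})^{kj}+(m+1)\eta.
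\]
As $s_j=O(W\omega_j)$ and $\omega_j\le1$, the upper bound in~\eqref{eq:time} gives
\begin{equation}\label{eq:upper}
\mu(\Delta_j)\le W^{\eps+o(1)}\omega_jq^{kj}+W^{-1+o(1)}.
\end{equation}
We sum~\eqref{eq:lower} and~\eqref{eq:upper} over the $O(\log W)$ levels and add the terms of Step~3. Using~\eqref{eq:legendre} and $2\alpha\le1$, we find
\[
W^{-2\alpha(q)-\eps-o(1)}\le\mu(\Delta)\le W^{-2\alpha(q)+\eps+o(1)}.
\]
The term $1/N\le W^{-2}$ is negligible, so $B(q)$ satisfies the same bounds. Since $N=W^{2+o(1)}$, inequality~\eqref{eq:goal} holds for all large $r$.
\end{proof}

Combining Theorems~\ref{th:necessary} and~\ref{th:realize}, we obtain the announced characterization.

\begin{corollary}\label{cor:main}
A continuous function $\alpha:(0,1]\to\mathbb R$ is the exponent of a sequence of balanced directed graphs if and only if $\alpha(1)=0$, $0\le\alpha\le1/2$, and $\alpha$ is concave in $\log q$.
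\end{corollary}

The construction also shows that~\eqref{eq:interp} is sharp. Given $0<q<q'<1$, apply Theorem~\ref{th:realize} to $\alpha(y)=\frac12\min\{1,\log y/\log q\}$. On the resulting graphs, $B(q)\to0$ and $B(q')=B(q)^{\log q'/\log q+o(1)}$. So the power in~\eqref{eq:interp} cannot be increased, even at the price of a constant depending on $q$ and $q'$.

\section{Conclusion}
For i.i.d.\ initial values on balanced graphs, the choice of $q\in(0,1)$ has no influence on whether the bias of the BGA vanishes on large networks, but it can change the power of $N$ at which it does. Among functions with values in $[0,1/2]$ which vanish at $1$, concavity in $\log q$ is the only constraint on the exponent. Bounds in product form, such as those of~\cite{FFa,FH}, must lose a factor $N^{1/2-o(1)}$ even on symmetric graphs.

Two questions remain open. We have not characterized the exponents which exceed $1/2$, and therefore jump at $q=1$; for these, Theorem~\ref{th:necessary} gives only necessary conditions. Also, our modules rely on one-way edges, and we do not know which continuous exponents occur on symmetric graphs.

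\end{document}
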